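# A Short Proof of the Long-Range Motion Coherence Theorem, with a Correction of Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Yuille and Grzywacz's analysis of motion coherence concerns Gaussian smoothing and two frames with equally many features, at distinct positions within each frame. It eliminates the velocity field from the energy and compares the remaining cost with Ullman's minimal mapping. We prove the elimination formula by adding two squares. The proof needs no Euler-Lagrange equation or representer theorem, and it applies to every matching allowed by the cover principle. The comparison with minimal mapping is false as printed. For strong smoothing or a short interaction range, the theory minimizes the sum of the squared distances (in the second case, over one-to-one matchings), not the square of their sum. We prove this corrected statement and refute the printed one with a display of two features.

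## 1 Introduction

When two frames of dots are shown in succession, an observer must decide which dot went where. In the motion coherence theory of Yuille and Grzywacz [1], the chosen matching is the one best fitted by a slow and smooth velocity field. In Ullman's minimal mapping theory [2], each match has its own cost and the total is minimized. The theorem of [1, section 4.1], which we take as that paper's main result, connects the two theories. Its first part gives the cost of a matching once the field has been eliminated. Its second part identifies the minima of this cost in two limits.

The proof in [1] solves an Euler-Lagrange equation of infinite order and substitutes the solution into the energy. That calculation is formal. The shortest rigorous route that we know from the literature goes through kernel ridge regression and has four steps. One identifies the smoothness term with the squared norm of a reproducing kernel Hilbert space (see [3]). One then reduces to finitely many unknowns by the representer theorem [4, 5], solves the normal equations [6, section 3.2], and evaluates the energy at the solution. The resulting value appears in Zhdanov and Kalnishkan [7, theorem 1].

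In this paper, a single identity gives the existence of the best field, its uniqueness, and its energy. The only results we quote are standard facts of integration and Fourier analysis. The device, completing the square, is classical. It underlies Holladay's integral relation for splines [8], and our identity can be read as the gap between ridge regression and its dual [9]. We claim neither the device nor the formula as new. What we offer is a direct proof from the original energy, together with the correct limits.

The printed theorem cannot be proved word for word, because it needs two corrections. First, its distances must be displacement vectors, as they are in the componentwise calculation of [1]. Second, its limiting cost must be a sum of squares, and this changes the predictions. We have not found the second correction recorded elsewhere. In one respect our statement is broader: the proof in [1] assumes one match for each feature of the first frame, while we allow all covers.

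Section 2 defines the energy. Section 3 states and proves the theorem, and section 4 shows that the corrections are necessary. Section 5 compares the proof with earlier ones. An independent appendix treats the other theorem argued in [1], on the fall-off of the interaction.

## 2 The Energy for Long-Range Motion

The first frame has features at distinct points $x_1,\dots,x_N$ of the plane, and the second at distinct points $y_1,\dots,y_N$. A *matching* $V$ is a set of pairs $k=(i,a)$. Each pair has a starting point $p_k=x_i$ and a displacement $d_k=y_a-x_i$. The matching is a *cover* if every $i$ and every $a$ occurs at least once, and is *one-to-one* if each occurs exactly once.

For $\lambda,\sigma>0$, the energy of [1, equation (15)] is

$$E(V,v)=\sum_{k\in V}|v(p_k)-d_k|^2+\lambda S(v),\qquad S(v)=\sum_{m=0}^{\infty}\frac{\sigma^{2m}}{m!\,2^m}\int_{\mathbb R^2}|D^mv|^2\,dx, \tag{1}$$

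where $D^{2m}=\nabla^{2m}$ and $D^{2m+1}=\nabla\nabla^{2m}$. A *field* is any smooth $v:\mathbb R^2\to\mathbb R^2$ with $S(v)<\infty$. The theory minimizes (1) over covers and fields together. We say that it *selects* the covers that occur in a minimum.

### 2.1 The Smoothness Term in Frequency Space

We write $\hat v(\omega)=\int v(x)e^{-\mathrm i\omega\cdot x}dx$ and include the factor $(2\pi)^{-2}$ in $d\omega$. The Gaussian and its transform are

$$G(x)=\frac{1}{2\pi\sigma^2}e^{-|x|^2/2\sigma^2},\qquad \hat G(\omega)=e^{-\sigma^2|\omega|^2/2}.$$

Plancherel's theorem gives $\int|D^mv|^2dx=\int|\omega|^{2m}|\hat v|^2d\omega$. Summing the exponential series, whose terms are nonnegative, we obtain the familiar form [3, 10]

$$S(v)=\int\frac{|\hat v|^2}{\hat G}\,d\omega. \tag{2}$$

By the Cauchy-Schwarz inequality, $(\int|\hat v|\,d\omega)^2\le S(v)\,G(0)$. Hence the Fourier inversion formula holds at every point for every field.

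## 3 The Elimination of the Field and the Two Limits

For a cover $V$, define a symmetric matrix $K$ and a number $Q(V)$ by

$$K_{kl}=G(p_k-p_l)\quad(k,l\in V),\qquad Q(V)=\sum_{k\in V}|d_k|^2.$$

The matrix is indexed by matches, so a feature with several matches needs no special treatment in the elimination.

**THEOREM 1.** *In the setting of section 2, let $V$ be any cover.*

*(i) Exactly one field minimizes $E(V,v)$, and the minimum is*

$$E(V)=\lambda\sum_{k,l\in V}\big[(\lambda I+K)^{-1}\big]_{kl}\;d_k\cdot d_l. \tag{3}$$

*Thus the theory selects precisely the covers that minimize (3).*

*(ii) As $\lambda\to\infty$ with $\sigma$ fixed, $E(V)\to Q(V)$. For all sufficiently large $\lambda$, every selected cover minimizes $Q$ among covers.*

*(iii) As $\sigma\to0$ with $\lambda$ fixed, $E(V)/(2\pi\sigma^2\lambda)$ tends to $Q(V)$ if $V$ is one-to-one, and to $\infty$ otherwise. For all sufficiently small $\sigma$, every selected cover is one-to-one and minimizes $Q$ among one-to-one matchings.*

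*Proof.* (i) Both (1) and (3) are sums over the two velocity components. We treat one component, so that $v$ and the $d_k$ are real. Let $d$ and $z$ be the columns with entries $d_k$ and $z_k=v(p_k)$.

For any real column $\beta$, put $u(x)=\sum_k\beta_kG(x-p_k)$. Then $\hat u=\hat G\sum_k\beta_ke^{-\mathrm i\omega\cdot p_k}$, so $S(u)<\infty$ by (2). Fourier inversion gives $\int\hat w\,\overline{\hat u}/\hat G\,d\omega=\sum_k\beta_kw(p_k)$ for $w=v$ and for $w=u$. Expanding the square in (2) therefore yields

$$S(v-u)=S(v)-2\beta^Tz+\beta^TK\beta. \tag{4}$$

Taking $v=0$ shows that $K$ is positive semidefinite. We may thus choose $\beta=(\lambda I+K)^{-1}d$. The second square is

$$|z-d+\lambda\beta|^2=|z-d|^2+2\lambda\beta^Tz-2\lambda\beta^Td+\lambda^2\beta^T\beta. \tag{5}$$

Add $\lambda$ times (4) to (5). The terms in $\beta^Tz$ cancel, and $\beta^T(\lambda I+K)\beta=\beta^Td$. This leaves

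$$E(V,v)=\lambda\beta^Td+|z-d+\lambda\beta|^2+\lambda S(v-u). \tag{6}$$

The last two terms are nonnegative. Both vanish at $v=u$, where $z=K\beta=d-\lambda\beta$, and the last vanishes only there. So $u$ is the unique minimizer, and the minimum is $\lambda\beta^Td$. Adding the two components gives (3).

(ii) As $\lambda\to\infty$, we have $\lambda(\lambda I+K)^{-1}\to I$, so (3) tends to $Q(V)$.

(iii) If $V$ is one-to-one, the $p_k$ are distinct. Hence $2\pi\sigma^2(\lambda I+K)\to I$ as $\sigma\to0$, and (3) gives the limit. Any other cover has more than $N$ pairs, so it contains $k=(i,a)$ and $l=(i,b)$ with $a\ne b$. For every $\sigma$ and every field,

$$E(V,v)\ge|v(x_i)-d_k|^2+|v(x_i)-d_l|^2\ge\tfrac12|y_a-y_b|^2>0.$$

Thus $E(V)/(2\pi\sigma^2\lambda)\to\infty$.

Finally, there are finitely many covers. In either limit, a cover whose limiting cost is not the least is eventually beaten by one whose limiting cost is the least. This proves the statements about selection. ∎

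### 3.1 The Relation to the Printed Statement

Let $V_{ia}$ be the indicator of a one-to-one matching, and put $d_{ia}=y_a-x_i$. The matches can then be indexed by $i$. The matrix $K$ becomes $G_{ij}=G(x_i-x_j)$, and (3) reads

$$E(V)=\lambda\sum_{i,j}\big[(\lambda I+G)^{-1}\big]_{ij}\Big(\sum_aV_{ia}d_{ia}\Big)\cdot\Big(\sum_bV_{jb}d_{jb}\Big). \tag{7}$$

This is the cost function of [1]. On one-to-one matchings, both limits give the same cost $Q$. If $Q$ has a unique minimizer in the relevant class, that matching is eventually the only one selected.

The printed theorem asserts that the limits have the minima of

$$L(V)=\sum_{k\in V}|d_k|.$$

The discrepancy arises in [1, equation (25)]. A multiple of the identity matrix in (7) produces $\sum_i|\sum_aV_{ia}d_{ia}|^2$, but there the sum over $i$ has been moved inside the square. The limits are still minimal mapping theories, with the cost of a match equal to its *squared* length.

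## 4 Examples

### 4.1 Distances and Squared Distances

Consider the following bent version of the Ternus display [11]:

$$x_1=(0,0),\quad x_2=(11,5),\qquad y_1=(12,5),\quad y_2=(23,0).$$

There are two one-to-one matchings.

| Matching | Lengths | $L$ | $Q$ |
|---|---|---|---|
| $A=\{(1,1),(2,2)\}$ | 13, 13 | 26 | 338 |
| $B=\{(1,2),(2,1)\}$ | 23, 1 | 24 | 530 |

Every cover contains $A$ or $B$, and each additional pair increases both $L$ and $Q$. So $B$ is the only cover that minimizes $L$. By theorem 1, the coherence theory selects only $A$ when $\lambda$ is large, and also when $\sigma$ is small. The printed comparison therefore fails in both limits.

Using lengths in place of vectors in (7) does not rescue it, since the limiting costs of $A$ and $B$ are still 338 and 530.

### 4.2 Lengths and Vectors

Take $x_1=y_1=(0,0)$, $x_2=(1,0)$, and $y_2=(0,1)$. The matrix $\lambda(\lambda I+G)^{-1}$ has equal diagonal entries $s$ and off-diagonal entries $-t$, with $t>0$. A one-to-one matching with displacements $d,d'$ costs

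$$s(|d|^2+|d'|^2)-2t\,d\cdot d'.$$

One matching has displacements $(0,0)$ and $(-1,1)$, and the other has $(0,1)$ and $(-1,0)$. Both have energy $2s$. With lengths in place of vectors, the values would be $2s$ and $2s-2t$. So (7) requires vectors.

### 4.3 Splitting and Fusion

Place features on a line, at $0,1,10$ in the first frame and at $0,9,10$ in the second. The cover $0\to0$, $1\to0$, $10\to9$, $10\to10$ has $Q=2$. A one-to-one matching must send $0$ or $1$ to $9$ or $10$, so it has $Q\ge64$. Large $\lambda$ therefore selects covers that are not one-to-one, while small $\sigma$ excludes them. This is why parts (ii) and (iii) refer to different classes of matchings.

## 5 Discussion

Our proof shares two ingredients with the kernel argument. They are the Fourier form (2) and the cross term of (4), which is the reproducing property of the Gaussian [12]. Both were derived above. From that point, the kernel argument uses an orthogonal projection to justify the form of the solution, a differentiation to find its coefficients, and a substitution to find its energy. Adding (4) and (5) replaces all three steps.

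We also never need the completeness of a function space or the invertibility of $K$. The latter point matters here, because $K$ is singular whenever a feature splits.

A weaker form of the printed comparison survives. For one-to-one matchings, $Q\le L^2\le NQ$. Within this class, a minimizer of $Q$ therefore has total length at most $\sqrt N$ times the least possible. Section 4.1 shows that it need not attain the least.

## Appendix A

Theorem 2 of [1] says that the interaction falls faster than $1/|x|$ exactly when the smoothness term has a positive coefficient of order zero. We give a precise version with a short proof. The tools are the standard ones of scaling and the Riemann-Lebesgue lemma. Nothing above depends on this appendix.

Replace the coefficients in $S$ by numbers $c_m\ge0$. Assume that $c_m>0$ for some $m\ge1$, and that $P(s)=\sum_mc_ms^{2m}$ converges for all $s$. This includes the Gaussian case and all operators of this form with finite positive order.

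Call $\phi$ a test function if $\hat\phi$ is smooth with compact support. The operator $T=\sum_m(-1)^mc_m\nabla^{2m}$ multiplies $\hat\phi$ by $P(|\omega|)$. An *interaction* is a Green's function of $T$, that is, a locally integrable $f$ with $\int f\,T\phi\,dx=\phi(0)$ for every test function.

**THEOREM 2.** *Under these assumptions, if $c_0>0$, the inverse transform of $1/P(|\omega|)$ is an interaction with $|x|f(x)\to0$ as $|x|\to\infty$. If $c_0=0$, no interaction even tends to zero.*

*Proof.* Suppose that $c_0>0$. Then $h=1/P$ decreases on $[0,\infty)$ and is $O((1+s)^{-2})$. So $h(|\omega|)$ is smooth and square integrable, and its inverse transform $f$ is an interaction by Parseval's formula. Integration by parts gives

$$\int_0^\infty|h'(s)|\,s\,ds=\int_0^\infty h(s)\,ds<\infty. \tag{A1}$$

Thus $\nabla\hat f$ is integrable over the plane. Since $xf(x)$ is the inverse transform of $\mathrm i\nabla\hat f$, it tends to zero at infinity by the Riemann-Lebesgue lemma.

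Now suppose that $c_0=0$ and that an interaction $f$ tends to zero. Fix a test function with $\phi(0)=1$, and put $\phi_R(x)=\phi(x/R)$ for $R\ge1$. Then $T\phi_R(x)=R^{-2}\psi_R(x/R)$, where

$$\hat\psi_R(\omega)=\hat\phi(\omega)\sum_{m\ge1}c_mR^{2-2m}|\omega|^{2m}. \tag{A2}$$

These transforms have a common compact support, and each of their derivatives is bounded uniformly in $R$. Hence $|\psi_R(x)|\le C(1+|x|)^{-4}$, with $C$ independent of $R$. Given $\eta>0$, choose a disc $\Omega$ outside which $|f|\le\eta$. Then

$$1=\Big|\int f\,T\phi_R\,dx\Big|\le\frac{C}{R^2}\int_\Omega|f|\,dx+C\eta\int(1+|x|)^{-4}dx. \tag{A3}$$

Letting $R\to\infty$ and then $\eta\to0$ gives a contradiction. ∎
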